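# Roll-Backs and Rounds: The Interaction Needed to Reach a Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds an auction needs to find an approximate equilibrium of a linear market, when each buyer's budget and optimality conditions must hold with relative error $\epsilon$. Consider a Fisher market with $N$ buyers and goods and numbers of polynomial length. Let $L$ be the logarithm of the ratio of the total money to the smallest budget, and allow $\tilde O(S)$ bits per round, where $S\ge N$. If $1\le 1/\epsilon\le\min\{L,N/\sqrt S\}$, we show that
$$\tilde\Theta\big(\min\{\sqrt{L/\epsilon},\ N/\sqrt S\}\big)$$
rounds are necessary and sufficient. The lower bound is unconditional and allows arbitrary randomized bidding rules. The upper bound uses price roll-backs and a bound on approximate prices that does not depend directly on $N$. We also separate the Fisher and exchange models exponentially. With polynomially bounded integer data and $\tilde O(N)$ bits per round, finding all prices within a factor 2 takes polylogarithmically many rounds in the first model and $\tilde\Omega(\sqrt N)$ rounds in the second.

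## 1 Introduction

We consider markets in which buyers have linear utilities for divisible goods. When all utilities are known to one computer, equilibria can be found efficiently. The Fisher model has a convex program [10], a combinatorial algorithm [8] and a strongly polynomial algorithm [19]. The exchange model also has a strongly polynomial algorithm [12].

In a market the utilities are private, and prices are discovered through repeated bidding. The auctions of Garg and Kapoor [13], extended in [11], work in this way and take time polynomial in $1/\epsilon$. In [14], Garg and Kapoor showed that the prices of a $(1+\epsilon)$-approximate Fisher equilibrium with $n$ buyers are within a factor $(1+\epsilon)^n$ of the exact prices. This lets an auction roll its prices back and restart with a smaller increment. They pointed to the feedback from prices to incomes as the obstacle in the exchange model, and they gave a reduction from maximum flow as evidence of the problem's difficulty. Ascending-price algorithms for exchange markets with running time polynomial in the market size and $\log(1/\epsilon)$ were found later [5]. For a class of symmetric markets, Chan and Xue [6] obtain multiplicative guarantees from proportional response.

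These results leave open how much interaction price discovery requires. Dobzinski, Nisan and Oren [9] raised this question for matching markets, and Alon et al. [1] proved a multi-round lower bound. The streaming bound of Guruswami and Onak [16] for perfect matching is almost logarithmic. Polynomial bounds are known for exact minimum cuts with exponential capacities [2, 3]. We know of no published superlogarithmic bound for approximate equilibria of linear markets that applies to arbitrary protocols.

In this paper we give matching bounds for the Fisher model. With $N$, $L$ and $S\ge N$ as above, we find an $\epsilon$-equilibrium deterministically in
$$\tilde O\big(\min\{\sqrt{L/\epsilon},\,N/\sqrt S\}+1/\epsilon\big)$$
rounds. We show that every auction needs
$$\tilde\Omega\big(\min\{\sqrt{L/\epsilon},\,N/\sqrt S,\,L\}\big)$$
rounds. For example, with constant $\epsilon$, $\tilde O(N)$ bits per round and budgets of polynomial length, the answer is $\tilde\Theta(\sqrt N)$. An auction that finishes on all such markets in polylogarithmically many rounds needs $\tilde\Omega(N^2)$ bits, about one per utility.

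In the exchange model, feedback produces the same difficulty from small numbers. When all data are integers of size $O(N^2)$, an $\epsilon$-equilibrium needs $\tilde\Omega(\min\{1/\epsilon,N/\sqrt S\})$ rounds. So no scheme, with or without roll-backs, can use $\mathrm{polylog}(N/\epsilon)$ rounds and $N^{2-\Omega(1)}$ bits per round. Finding the prices within a factor 2 needs $\tilde\Omega(N/\sqrt S)$ rounds. Finally, the construction improves the semi-streaming lower bound for directed maximum flow with exponential capacities from $\tilde\Omega(N^{1/3})$ passes [3] to $\tilde\Omega(\sqrt N)$.

Our market bounds concern the multiplicative approximation of [13, 14]. The markets that force polynomially many rounds have prices of exponentially different sizes, and we prove nothing about additive approximation. We do not claim that the exchange bounds are tight.

Section 2 defines the model, and Section 3 bounds the prices of an approximate equilibrium. Sections 4 and 5 give the auctions. Section 6 proves the matching lower bound. Sections 7 and 8 treat exchange markets and maximum flows.

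## 2 Market Model and Preliminaries

A market has $n$ buyers and $m$ goods, with $n+m\le N$. Good $j$ has supply $a_j>0$, and buyer $i$ has utility $v_{ij}\ge0$ per unit of it. Every buyer values some good, and every good is valued by some buyer.

In the *Fisher model* buyer $i$ has a fixed budget $b_i>0$. We write
$$B=\sum_i b_i,\qquad L=\ln\big(B/\min_i b_i\big).$$
In the *exchange model* she owns $\omega_{ij}$ units of good $j$, where $\sum_i\omega_{ij}=a_j$, and her budget is $b_i=\sum_j\omega_{ij}p_j$.

For positive prices $p$, let $\beta_i=\min_{j:v_{ij}>0}p_j/v_{ij}$. The pair $(i,j)$ is *$\eta$-tight* if $p_j\le e^\eta v_{ij}\beta_i$. We call $p$ an *$(\eta,\gamma)$-equilibrium* if there are payments $f_{ij}\ge0$ such that

$$\forall j:\quad \sum_i f_{ij}=a_jp_j, \tag{1}$$
$$\forall i:\quad e^{-\gamma}b_i\le\sum_j f_{ij}\le e^{\gamma}b_i, \tag{2}$$
$$f_{ij}>0\ \Rightarrow\ (i,j)\text{ is }\eta\text{-tight}. \tag{3}$$

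An *$\epsilon$-equilibrium* is the case $\eta=\gamma=\epsilon$, and an exact equilibrium is the case $\epsilon=0$. A Fisher market has a unique exact equilibrium $p^*$ [10].

A $(1+\epsilon)$-approximate equilibrium in the sense of [14] is an $\epsilon$-equilibrium. Conversely, dividing a Fisher $\epsilon$-equilibrium by $e^\epsilon$ gives an $e^{2\epsilon}$-approximate equilibrium in that sense.

**Auctions.** Each buyer's utilities are private, and all other data are public. In one round of an *auction of bandwidth $S$*, a ledger of at most $S$ bits is passed through the buyers in order of their indices and is then published. Each buyer may rewrite the ledger in any way, using her utilities, everything she has seen and shared random bits. The output is a price vector computed from the published ledgers and the random bits. It must be correct with probability at least $2/3$. There is no limit on computation.

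This model includes simultaneous bids of total length $S$. It also includes tâtonnement in which aggregate demands are observed in floating point, since the ledger can carry running sums.

Throughout, input numbers have $N^{O(1)}$ bits and $N^{-O(1)}\le\epsilon\le1$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$, and $\|\cdot\|$ is the maximum norm.

Sections 3–5 concern the Fisher model. There we choose units so that $a_j=1$ and $\max_j v_{ij}=1$, which does not change $L$. We let $1/U$ be a public lower bound on the positive utilities, with $\log U=N^{O(1)}$. Our auctions record each number by its logarithm, to precision $N^{-O(1)}$, using $O(\log N)$ bits.

## 3 Prices at an Approximate Equilibrium

The bound of [14] allows an error of order $\epsilon n$ in the logarithm of a price. We show that the error is also $O(\epsilon+\sqrt{\epsilon L})$. The proof uses level sets, as in the analysis of locally balanced orientations [20].

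**Theorem 1.** *Let $p$ be an $(\eta,\gamma)$-equilibrium of a Fisher market, with $\eta>0$. Then for all $j$,*
$$|\ln(p_j/p_j^*)|\le\gamma+2\eta+\sqrt{2\eta L}.$$

*Proof.* Let $f$ and $f^*$ be the payments at $p$ and $p^*$. Put $g_i=\ln(\beta_i/\beta_i^*)$ and $h_j=\ln(p_j/p_j^*)$. The definition of $\beta_i$ and condition (3) give
$$f_{ij}>0\Rightarrow h_j\le g_i+\eta,\qquad f^*_{ij}>0\Rightarrow g_i\le h_j. \tag{4}$$

Let $I_t=\{i:g_i\ge t\}$ and $J_t=\{j:h_j\ge t\}$, and write $b(I)$ and $p(J)$ for sums over a set. Under $f^*$, the buyers of $I_t$ pay only for goods in $J_t$. Under $f$, these goods are paid for only by buyers in $I_{t-\eta}$. Hence
$$b(I_t)\le p^*(J_t)\le e^{-t}p(J_t)\le e^{\gamma-t}\,b(I_{t-\eta}).$$
Let $k=\lfloor\sqrt{2L/\eta}\rfloor+1$. Applying this inequality at $t=\gamma+\eta,\dots,\gamma+k\eta$ gives
$$b(I_{\gamma+k\eta})\le e^{-\eta k(k+1)/2}B<\min_i b_i.$$
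So $I_{\gamma+k\eta}$ is empty. Every good receives a payment, so (4) gives $h_j\le\gamma+(k+1)\eta$.

For the other direction, let $I'_t=\{i:g_i\le-t\}$ and $J'_t=\{j:h_j\le-t\}$. By (4),
$$e^{-\gamma}b(I'_{t+\eta})\le p(J'_t)\le e^{-t}p^*(J'_t)\le e^{-t}b(I'_t).$$
The same values of $t$ show that $I'_{\gamma+(k+1)\eta}$ is empty, so $h_j\ge-\gamma-(k+1)\eta$. Finally, $(k+1)\eta\le2\eta+\sqrt{2\eta L}$. ∎

Our auctions first look for prices with a weaker property. Call $p$ *$(\eta,\delta)$-supported* if

- every buyer $i$ has an $\eta$-tight good $j$ with $p_j\ge e^{-\delta}b_i$, and
- every good $j$ has an $\eta$-tight buyer $i$ with $b_i\ge e^{-\delta}p_j$.

We call this good the *witness* of the buyer, and this buyer the witness of the good.

**Lemma 1.** *Prices that are $(\eta,\delta)$-supported form an $(\eta,\delta+\ln N)$-equilibrium.*

*Proof.* Let each buyer pay $e^{-\delta}b_i/n$ for her witness. No good receives more than its price. Let the witness of each good pay the remainder. Buyer $i$ then spends between $e^{-\delta}b_i/n$ and $(m+1)e^\delta b_i$. ∎

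The budget error can be removed quickly, whatever the value of $L$. We use a contracting tâtonnement of the kind known for CES utilities [4].

**Lemma 2.** *Given public $(\epsilon/2,1)$-supported prices $q$, an $\epsilon$-equilibrium can be found in $\tilde O(1/\epsilon)$ rounds of bandwidth $\tilde O(m)$.*

*Proof.* Put $A=1+\ln N$ and $\sigma=(2/\epsilon)\big(2A+4+\ln(4N/\epsilon)\big)$. With $\beta_i$ evaluated at $q$, define
$$v'_{ij}=\min\{q_j/\beta_i,\ e^{\epsilon/2}v_{ij}\},\qquad c_{ij}=\min\{b_i,q_j\}\,(v'_{ij}\beta_i/q_j)^\sigma .$$
Then $v_{ij}\le v'_{ij}\le e^{\epsilon/2}v_{ij}$. Also $c_{ij}\le\min\{b_i,q_j\}$, with equality on $(\epsilon/2)$-tight pairs.

For $u\in\mathbb R^m$, let $p_j=q_je^{u_j}$ and
$$C_i(u)=\sum_k c_{ik}e^{-\sigma u_k},\qquad f_{ij}=\frac{b_ic_{ij}e^{-\sigma u_j}}{C_i(u)},\qquad D_j=\frac{\sum_i f_{ij}}{p_j}.$$
One round evaluates the map
$$F(u)_j=u_j+\frac{\ln D_j}{\sigma+1}=\frac1{\sigma+1}\ln\sum_i\frac{b_ic_{ij}}{q_jC_i(u)}.$$
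The last expression shows that $F$ is a contraction with factor $\sigma/(\sigma+1)$.

The buyers' witnesses give $b_i/e\le C_i(0)\le mb_i$. Using also the goods' witnesses, we get $1/(em)\le D_j\le en$ at $u=0$. The fixed point $u^*$ therefore satisfies $\|u^*\|\le(\sigma+1)\|F(0)\|\le A$.

Iterating from $0$ for $\tilde O(\sigma)$ rounds gives $\|u-u^*\|\le\epsilon/(4(\sigma+1))$. Rounding does not affect this, because an error $\xi$ per round accumulates to at most $(\sigma+1)\xi$. At this point $\|u\|\le A+1$ and $|\ln D_j|\le\epsilon/2$ for all $j$.

We show that $p$ is an $\epsilon$-equilibrium. Let $s_{ij}=f_{ij}/\min\{b_i,q_j\}$. For fixed $i$ it is proportional to $(v'_{ij}/p_j)^\sigma$. Since $f_{ij}\le b_i$ and $f_{ij}\le e^{\epsilon/2}p_j$, we have $s_{ij}\le e^{A+2}$.

Delete all payments with $s_{ij}<\epsilon e^{-A-2}/(4N)$. By the choice of $\sigma$, every remaining pair has
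$$v'_{ij}/p_j\ge e^{-\epsilon/2}\max_kv'_{ik}/p_k,$$
so it is $\epsilon$-tight at $p$. Each buyer and each good loses at most an $\epsilon/4$ fraction of its payments.

Now scale the payments to each good so that (1) holds. Buyer $i$ spends between $(1-\epsilon/4)e^{-\epsilon/2}b_i$ and $e^{\epsilon/2}b_i/(1-\epsilon/4)$, which gives (2). ∎

## 4 Supported Prices by Roll-Back

Fix $0<\eta\le1$, and in this section let $\sigma=2/\eta$. At prices $p_j=e^{z_j}$, buyer $i$ forms the weights and bids
$$w_{ij}=\min\{b_i,p_j\}(v_{ij}/p_j)^\sigma,\qquad \phi_{ij}=\frac{b_iw_{ij}}{\max_kw_{ik}}.$$
The ledger keeps the highest bid on each good. Put
$$E_j(z)=\ln\big(\max_i\phi_{ij}/p_j\big),\qquad G(z)=z+\frac{E(z)}{\sigma+1}.$$
Let $z^*=\ln p^*$ and $\Delta=3+\ln N+\sqrt{2\eta L}$.

**Lemma 3.** *The map $G$ is nonexpansive. If $\|E(z)\|\le t$ with $t\ge1$, then $p$ is $(t\eta,t)$-supported and $\|z-z^*\|\le t\Delta$.*

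*Proof.* We have
$$(\sigma+1)G(z)_j=\ln\max_i\frac{b_i\min\{b_i,p_j\}\,v_{ij}^\sigma}{\max_kw_{ik}}.$$
If $z$ moves by at most $c$, each numerator changes by a factor at most $e^c$ and each denominator by a factor at most $e^{\sigma c}$. So $G$ is nonexpansive.

Let $s_{ij}=\phi_{ij}/\min\{b_i,p_j\}$. It is at most $e^t$, and for fixed $i$ it is proportional to $(v_{ij}/p_j)^\sigma$. Hence every pair with $s_{ij}\ge e^{-t}$ is $t\eta$-tight.

Each buyer has a good with $\phi_{ij}=b_i$. For this pair $s_{ij}\ge1$ and $p_j\ge e^{-t}b_i$. Each good has a buyer with $\phi_{ij}\ge e^{-t}p_j$. For this pair $s_{ij}\ge e^{-t}$ and $b_i\ge e^{-t}p_j$. Thus $p$ is $(t\eta,t)$-supported.

By Lemma 1 and Theorem 1,
$$\|z-z^*\|\le t+\ln N+2t\eta+\sqrt{2t\eta L}\le t\Delta. \qquad ∎$$

The algorithm is shown in Figure 1. After each round it rolls the prices back a small part of the way to where the current phase began. This is a form of Halpern's iteration [17]. Its parameters are
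$$R_0=1+L+\ln(mU),\qquad\lambda=\frac1{8(\sigma+1)\Delta},\qquad \tau=\Big\lceil\frac1\lambda\ln\frac{10(R_0+\Delta)}{\lambda}\Big\rceil .$$

```
algorithm partial-roll-back(η)
  for all j: z_j ← ln B
  for phase = 1 to ⌈log₂ R₀⌉ + 1 do
    y ← z
    for round = 1 to τ do
      z ← G(z)                  (bidding)
      z ← (1 − λ) z + λ y       (roll-back)
  return the prices exp(z_j)
```
**Fig. 1.** The auction with partial roll-backs

**Lemma 4.** *The algorithm returns $(\eta,1)$-supported prices in $\tilde O(\sqrt{L/\eta}+1/\eta)$ rounds of bandwidth $\tilde O(m)$.*

*Proof.* The number of rounds follows from the parameters. Let $y_0$ be the initial vector. In equilibrium $b_i\le m\beta_i^*$, so $\min_ib_i/(mU)\le p_j^*\le B$. Hence $\|y_0-z^*\|\le R_0$. At $y_0$ the bids are $b_iv_{ij}^\sigma$, so also $\|G(y_0)-y_0\|\le R_0$.

Consider a phase starting at $y$. Put $R=\|y-z^*\|$, and assume inductively that $R\le\max\{R_0,\Delta\}$. The phase iterates the map $T(z)=(1-\lambda)G(z)+\lambda y$, a contraction with factor $1-\lambda$. Initially
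$$\|T(y)-y\|\le\|G(y)-y\|\le R_0+2\|y-y_0\|\le5(R_0+\Delta).$$
A round computed with error at most $\lambda^2/4$ multiplies this residual by at most $1-\lambda$ and adds at most $\lambda^2/2$. So the final point $z$ of the phase has $\|T(z)-z\|\le\lambda\le\lambda\Delta$.

Since $z-T(z)=(1-\lambda)(z-G(z))+\lambda(z-y)$, we obtain
$$\|E(z)\|\le2(\sigma+1)\lambda\big(\Delta+\|z-y\|\big)=\frac{\Delta+\|z-y\|}{4\Delta}. \tag{5}$$
Let $R'=\|z-z^*\|$. Lemma 3 and (5) give $R'\le\max\{\Delta,(\Delta+R+R')/4\}$. Therefore
$$R'\le\max\{\Delta,(\Delta+R)/3\}\le\max\{\Delta,R/2\}.$$

It follows that $R,R'\le\Delta$ in the last phase. There (5) gives $\|E(z)\|\le1$, and Lemma 3 completes the proof. ∎

## 5 A Faster Auction Using Short Lists

When $L$ is large, it is better to let the buyers bid in order of wealth. Round the budgets and the positive utilities down to integer powers of $e^\eta$. Prices that are $(0,0)$-supported for the rounded data are $(\eta,1)$-supported for the original data. We work with the rounded data, so every positive number below is a power of $e^\eta$ and can be sent exactly.

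Let $b_1\ge\dots\ge b_n$. The *sweep* starts from $p=0$ and performs the following step for $i=1,\dots,n$:
$$\beta_i\leftarrow\min_{j:v_{ij}>0}\frac{\max\{b_i,p_j\}}{v_{ij}},\qquad\text{then}\qquad p_j\leftarrow\max\{p_j,\,v_{ij}\beta_i\}\ \text{ for all }j. \tag{6}$$

**Lemma 5.** *The sweep ends with $(0,0)$-supported prices. A price that is at least $b_i$ is not changed by buyer $i$ or any later buyer.*

*Proof.* In (6) we have $v_{ij}\beta_i\le\max\{b_i,p_j\}$. So whenever buyer $i$ raises a price, the new price is at most $b_i$. This proves the second claim.

After step $i$, a good attaining the minimum in (6) has price $v_{ij}\beta_i\ge b_i$, and this price is final. All final prices satisfy $p_k\ge v_{ik}\beta_i$. Hence $\beta_i$ is the minimum of $p_k/v_{ik}$ at the final prices, and that good is a witness for $i$. The last buyer to raise the price of a good is a witness for that good. ∎

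We carry out many steps at once using truncated lists, in the spirit of Spencer's trade-offs for graph search [21].

**Lemma 6.** *For every integer $k\ge1$, the sweep can be carried out in $O(N/k+1)$ rounds of bandwidth $\tilde O(k^2+m)$.*

*Proof.* We work in stages of two rounds. At the start of a stage the current prices are public. Let $i_0$ be the next buyer. Call a good *closed* if $p_j\ge b_{i_0}$, and *open* otherwise. These labels are fixed during the stage. By Lemma 5, closed goods have their final prices.

In the first round, each of the next $k$ buyers reports the minimum of $p_j/v_{ij}$ over the closed goods that she values. She also lists, with their utilities, the $k$ open goods that she values most. If she values fewer than $k$ open goods, she lists them all.

Everyone now simulates (6) for these buyers in order, ignoring each buyer's unlisted open goods. Let $\tilde p$ denote the simulated prices. The simulation stops before buyer $i$ if at least $k$ open goods have $\tilde p_j\ge b_i$.

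We claim that each $\beta_i$ computed is correct. Suppose that the earlier values are correct and that the simulation does not stop before $i$. Then every list of length $k$ contains a good $j'$ with $\tilde p_{j'}<b_i$.

- Suppose an earlier buyer $i'$ of the stage values an unlisted open good $j$. Taking $j'$ from her list gives $v_{i'j}\beta_{i'}\le v_{i'j'}\beta_{i'}\le\tilde p_{j'}<b_i$. So all ignored bids are below $b_i$, and $\max\{b_i,p_j\}=\max\{b_i,\tilde p_j\}$ for every open good $j$.
- Suppose buyer $i$ values an unlisted open good $j$. Taking $j'$ from her own list gives $\max\{b_i,p_j\}/v_{ij}\ge b_i/v_{ij'}=\max\{b_i,p_{j'}\}/v_{ij'}$. So $j$ can be left out of her minimum.

This proves the claim. In the second round, the buyers just treated update the true prices by running maxima.

Every stage but the last either treats $k$ buyers or leaves $k$ more goods closed for the next stage. So there are at most $N/k+1$ stages. ∎

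**Theorem 2.** *Let $S\ge N$. A deterministic auction of bandwidth $\tilde O(S)$ finds an $\epsilon$-equilibrium of a Fisher market in*
$$\tilde O\big(\min\{\sqrt{L/\epsilon},\,N/\sqrt S\}+1/\epsilon\big)$$
*rounds. A deterministic auction of bandwidth $\tilde O(m)$ finds all equilibrium prices within a factor 2 in $\tilde O(L+1)$ rounds.*

*Proof.* Take $\eta=\epsilon/2$. Find supported prices by Lemma 4, or by Lemmas 5 and 6 with $k=\lceil\sqrt S\rceil$. Then apply Lemma 2.

For the second claim, use Lemmas 4 and 2 with $\epsilon=1/(20(L+1))$. By Theorem 1, the error in each logarithm is at most $3\epsilon+\sqrt{2\epsilon L}<\ln2$. ∎

## 6 Reduction from Pointer Chasing

### Circuits as markets

A *layered circuit* has at most $N$ gates in layers $1,\dots,d$. Odd layers contain AND gates and even layers contain OR gates. Wires go from one layer to the next, and every gate meets a wire. An AND gate without inputs is true, and an OR gate without inputs is false. The last layer is a single OR gate, the output.

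For an integer $Q$, we associate a Fisher market with the circuit:

- An AND gate in layer $\ell$ is a buyer with budget $Q^{-\ell}$.
- An OR gate in layer $\ell$ is a good with supply $Q^{-\ell}$.
- The utility $v_{ij}$ is 1 if a wire joins the two gates, in either direction, and 0 otherwise.

The decreasing weights keep later gates from disturbing earlier ones, as in the P-completeness proof for maximum flow [15]. In a market the simulation also survives multiplicative errors.

**Lemma 7.** *Let $Q\ge8Ne^{\gamma+\eta d}$. In every $(\eta,\gamma)$-equilibrium, the price of the output good is at least 8 if the output is true, and at most $1/8$ if it is false.*

*Proof.* Let $H=Q/(Ne^\gamma)\ge8e^{\eta d}$. Call $\beta_i$ the *level* of buyer $i$, and $p_j$ the level of good $j$. We show by induction on $\ell$ that true gates in layer $\ell$ have level at least $He^{-\eta\ell}$, and false gates have level at most $e^{\eta\ell}/H$.

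Along every wire $p_j\ge\beta_i$. This settles a true OR gate, which has a true input. It also settles a false AND gate, which has a false input.

Consider a true AND gate $i$. If she pays for an input $j$, then $\beta_i\ge e^{-\eta}p_j$ and $j$ is true, so the claim follows. Otherwise she pays only for goods in layer $\ell+1$, at prices at most $e^\eta\beta_i$. Then
$$e^{-\gamma}Q^{-\ell}\le NQ^{-\ell-1}e^\eta\beta_i,$$
so $\beta_i\ge He^{-\eta}$.

Consider a false OR gate $j$. If an input $i$ pays for it, then $p_j\le e^\eta\beta_i$ and $i$ is false, so the claim follows. Otherwise only buyers in layer $\ell+1$ pay for it. Then $p_jQ^{-\ell}\le Ne^\gamma Q^{-\ell-1}$, so $p_j\le1/H$. ∎

### Circuits that need many rounds

We use pointer chasing [18]. Let $\pi_1,\dots,\pi_K$ be tables mapping $\{0,\dots,M-1\}$ to itself, with $M$ even. Put $x_0=0$ and $x_k=\pi_k(x_{k-1})$. The task is to find the last bit of $x_K$. We need a bound proportional to the total size $KM$ of the tables, and we first prove one for queries.

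**Lemma 8.** *Let the tables be independent uniformly random permutations. An algorithm that reads at most $T$ entries in $R$ batches succeeds with probability at most $5/9+(R+12T/M)/K$.*

*Proof.* We may assume that the algorithm is deterministic. Whenever a batch brings the number of entries read in a table above $M/10$, add the rest of that table to the batch. At most $10T$ entries are now read. Between batches, each table is either fully read or has at least $0.9M$ unread entries.

Call $(k,x_{k-1})$ the *path entry* of table $k$. Suppose that before some batch the first unread path entry is in table $k$. This entry is determined by the answers so far. Given these answers and all the other tables, $x_k$ is uniform on at least $0.9M$ values. Every later pointer is an injective function of $x_k$.

Hence a query in this batch to a later table hits its path entry with probability at most $1/(0.9M)$. The tables up to $k$ contribute at most one new path entry. The expected number of path entries ever read is therefore at most $R+12T/M$. By Markov's inequality, all $K$ are read with probability at most $(R+12T/M)/K$.

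If some path entry is unread at the end, the same argument shows that $x_K$ takes each value with conditional probability at most $1/(0.9M)$. Its last bit is then guessed with probability at most $5/9$. ∎

We transfer this bound to communication using the following theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi. It is their Theorem 1.2 for the inner product gadget, in the round-preserving form of their Section 5.

**Theorem 3 ([7]).** *There is a constant $c_0$ with the following property. Let $\Phi$ be a Boolean function of $\nu$ bits, and let $\kappa\ge c_0\log\nu$. Encode each input bit as the inner product modulo 2 of a $\kappa$-bit string held by Alice and one held by Bob. Suppose a public-coin protocol with $R$ messages and $C$ bits computes $\Phi$ with error at most $1/3$. Then a randomized algorithm computes $\Phi$ with error at most $1/3+2^{-\Omega(\kappa)}$, by reading $O(C/\kappa+1)$ input bits in $O(R)$ batches.*

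**Lemma 9.** *There is a constant $c$ such that the following holds for all large $N$, all $S\ge1$ and all integers $r$ with $1\le r\le N/(\sqrt S\log^cN)$. There is a family of layered circuits on a common set of at most $N$ gates, with $d\le r\log^cN$ layers, such that:*

*(a) Alice and Bob own disjoint sets of AND gates, and each knows the wires leaving the gates that he or she owns. All other wires are fixed.*

*(b) No protocol with $2r$ messages of $S$ bits computes the output with error at most $1/3$.*

*Proof.* Let $K=c_1r$ and $M=w^2$, where $w=2^h$ lies between $c_2\sqrt S$ and $2c_2\sqrt S$. Here $c_1$ and $c_2$ are large integer constants. Encode the $2hKM$ bits of the tables as in Theorem 3, with $\kappa=\Theta(\log N)$. Thus Alice has a string $X_k(x)$ of $2h\kappa$ bits for each entry $\pi_k(x)$, and Bob has a string $Y_k(x)$.

Suppose a protocol as in (b) finds the last bit of $x_K$. Theorem 3 gives an algorithm that reads $O(rS)$ entries in $O(r)$ batches and succeeds with probability $2/3-o(1)$. For large $c_1$ and $c_2$, Lemma 8 bounds this probability by $0.6$, a contradiction. It remains to compute the last bit of $x_K$ by a small circuit.

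Represent each bit by two OR gates, one for the bit and one for its negation. The first two layers produce $x_0$ from a single AND gate without inputs. Given $x_{k-1}$, view it as a row and a column of a $w\times w$ array. The following four layers compute $X_k(x_{k-1})$.

1. For each row $s$ and each column $t$, AND gates $\mathrm{Row}_s$ and $\mathrm{Col}_t$ test whether $x_{k-1}$ lies in that row or column.
2. For each bit position $a$, value $o\in\{0,1\}$ and column $t$, there is an OR gate $Z_{a,o,t}$. Its inputs are the gates $\mathrm{Row}_s$ for which bit $a$ of $X_k(s,t)$ equals $o$. This layer also copies each $\mathrm{Col}_t$.
3. AND gates compute $Z_{a,o,t}\wedge\mathrm{Col}_t$.
4. For each $a$ and $o$, an OR gate combines these over all $t$.

Alice owns the row gates, and only their outgoing wires depend on her strings. A second copy of these layers, with row gates owned by Bob, computes $Y_k(x_{k-1})$. A fixed circuit of polylogarithmic size then computes the inner products and their negations, giving $x_k$. We insert gates with one input where needed to keep the layers alternating, and to copy the last bit of $x_K$ to the output.

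Each of the $K$ steps uses $\tilde O(w)$ gates and $\tilde O(1)$ layers. The bounds on size and depth follow for large enough $c$. ∎

### The lower bound

**Theorem 4.** *Consider auctions of bandwidth $S$ for Fisher markets with at most $N$ buyers and goods and with $\ln(B/\min_ib_i)\le L$. Finding an $\epsilon$-equilibrium requires*
$$\tilde\Omega\big(\min\{\sqrt{L/\epsilon},\,N/\sqrt S,\,L\}\big)$$
*rounds. Finding all equilibrium prices within a factor 2 requires $\tilde\Omega(\min\{L,N/\sqrt S\})$ rounds. Both bounds hold for utilities in $\{0,1\}$, when supplies may differ.*

*Proof.* Suppose an auction uses $r$ rounds, where $r$ is smaller than the stated minimum by a sufficiently large power of $\log N$. Take the markets of the circuits in Lemma 9, with Alice's buyers numbered first. The public data are the same for all these markets.

Alice simulates her own buyers and Bob simulates the rest. In each round Alice sends the ledger to Bob, and Bob returns the published ledger. This is a protocol with $2r$ messages of $S$ bits.

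For the first claim, let $Q=\lceil8Ne^{\epsilon(d+1)}\rceil$. By the choice of $r$,
$$\ln(B/\min_ib_i)\le\ln N+d\ln Q=O(d\log N+\epsilon d^2)$$
is at most $L$. All numbers have $O(N^2)$ bits. By Lemma 7, comparing the price of the output good with 1 evaluates the circuit. This contradicts Lemma 9.

For the second claim, let $Q=8N$, so that $\ln(B/\min_ib_i)=O(d\log N)$ is at most $L$. Lemma 7 with $\eta=\gamma=0$ shows that a factor 2 estimate of the output price evaluates the circuit. ∎

Theorems 2 and 4 together give the main result.

**Theorem 5.** *Let $S\ge N$, and allow bandwidth $\tilde O(S)$. If $1\le1/\epsilon\le\min\{L,N/\sqrt S\}$, the optimal number of rounds for finding an $\epsilon$-equilibrium of a Fisher market is*
$$\tilde\Theta\big(\min\{\sqrt{L/\epsilon},\,N/\sqrt S\}\big).$$
*If $1\le L\le N/\sqrt S$, the optimal number of rounds for finding all its prices within a factor 2 is $\tilde\Theta(L)$.*

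## 7 Exchange Markets

The budgets in Section 6 differ exponentially. An exchange market can generate such budgets from small data.

**Theorem 6.** *Consider auctions of bandwidth $S$ for exchange markets with $O(N)$ buyers and goods, whose utilities and endowments are integers of size $O(N^2)$, and which have an exact equilibrium. Finding an $\epsilon$-equilibrium requires $\tilde\Omega(\min\{1/\epsilon,N/\sqrt S\})$ rounds. Finding prices that are all within a factor 2 of some exact equilibrium requires $\tilde\Omega(N/\sqrt S)$ rounds.*

*Proof.* Take a circuit from Lemma 9 and its Fisher market with $Q=60N$. Treat the whole supply of each good as one unit. After scaling her utilities, a circuit buyer has utility $Q^2$ for each of her inputs and 1 for each good that her gate feeds.

For each odd $\ell<d$, add a good $\mu_\ell$ with supply $Q^2$, and a buyer $t_\ell$ who values only $\mu_\ell$. Nobody else values $\mu_\ell$. The endowments are as follows:

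- Each circuit buyer in layer $\ell$ owns one unit of $\mu_\ell$.
- Buyer $t_{\ell+2}$, if present, owns one unit of $\mu_\ell$.
- Buyer $t_1$ owns everything else, including all circuit goods.

These endowments do not depend on the wires. Let $q_\ell$ be the price of $\mu_\ell$.

An exact equilibrium is obtained by combining the Fisher equilibrium with $q_\ell=Q^{-\ell}$. All goods clear, and every buyer other than $t_1$ spends exactly her income. Total spending equals total income, so $t_1$ does too.

Now take any $\epsilon$-equilibrium with $0\le\epsilon\le1/d$, scaled so that $q_1=1/Q$. Buyer $t_{\ell+2}$ has income $q_\ell$ and spends $Q^2q_{\ell+2}$. By (2) and induction,
$$|\ln(q_\ell Q^\ell)|\le\epsilon(\ell-1)/2 .$$
Each circuit buyer in layer $\ell$ has income $q_\ell$. So her spending is within a factor $e^{\epsilon d}\le e$ of $Q^{-\ell}$. Only circuit buyers pay for circuit goods, and they pay for nothing else.

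Hence the circuit prices, in the original units, form an $(\epsilon,1)$-equilibrium of the Fisher market. Since $Q\ge8e^2N\ge8Ne^{1+\epsilon d}$, Lemma 7 applies. The ratio of the output price to $q_1$ therefore determines the output of the circuit, even if this ratio is known only within a factor 4.

We finish as in Theorem 4. For the first claim, $d\le1/\epsilon$ holds whenever $r\le1/(\epsilon\log^cN)$. For the second claim we use $\epsilon=0$. ∎

A Fisher market with polynomially bounded integer budgets has $L=O(\log N)$. By Theorem 2, its prices can be found within a factor 2 in polylogarithmically many rounds of bandwidth $\tilde O(N)$. At the same bandwidth, Theorem 6 requires $\tilde\Omega(\sqrt N)$ rounds for exchange markets.

## 8 Reduction to Max-flows

The same circuits give a lower bound for flows. For directed graphs it improves the space bound $\tilde\Omega(N^2/r^3)$ of [3].

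**Theorem 7.** *A randomized $r$-pass streaming algorithm for the exact maximum flow value in directed graphs with $O(N)$ vertices and $\tilde O(r)$-bit capacities needs $\tilde\Omega(N^2/r^2)$ bits of space.*

*Proof.* Take a circuit from Lemma 9 and let $Q=N+1$. Join the source to each AND gate in layer $\ell$ by an arc of capacity $Q^{d-\ell}$. Join each OR gate in layer $\ell$ to the sink by an arc of capacity $Q^{d-\ell}$. Replace each wire by an arc from its AND end to its OR end, of capacity $Q^d$. No minimum cut contains such an arc.

The cut with exactly the true gates on the source side contains none of these arcs. Compare it with any other cut that contains none, and let $\ell$ be the first layer in which the two differ.

If $\ell$ is odd, a false AND gate in this layer cannot be on the source side, because it has a false input. So the other cut differs there only by omitting true AND gates. If $\ell$ is even, a true OR gate in this layer must be on the source side. So the other cut differs there only by including false OR gates.

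In either case the other cut pays at least $Q^{d-\ell}$ more in layer $\ell$. It saves at most $NQ^{d-\ell-1}$ in later layers. The true gates therefore give the minimum cut, and its value modulo $Q$ is the output of the circuit.

Put Alice's arcs first in the stream. An $r$-pass algorithm with $S$ bits of space then gives a protocol with $2r$ messages of $S$ bits, and Lemma 9 applies. ∎
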